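\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\DeclareMathOperator{\Sign}{Sign}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{FedLion Revisited: A Counterexample\\ and a Short Proof of the Corrected Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning (FL), the convergence rate of an algorithm determines how often clients must communicate. The main theorem of Tang and Chang \cite{fedlion} asserts that their algorithm FedLion reduces the average $\ell_1$ gradient norm to $\Oc(T^{-1/2})$ in $T$ rounds. We show that this theorem is false, so it has no proof at full strength. With the prescribed hyperparameters, the average gradient norm fails to tend to zero on a fixed one-dimensional problem with identical clients and exact gradients. We then give a one-page proof of a corrected theorem, valid for all hyperparameters and under a weaker heterogeneity condition. It recovers the asserted inequality once the second momentum coefficient is held fixed and, if there is noise, the batch grows with $T$. With a fixed batch, $n$ clients per round and $E$ local steps, it gives the rate $\Oc((nTE)^{-1/4})$. Finally, we prove that no choice of learning rate and momentum coefficients improves this rate.
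\end{abstract}

\section{Introduction}

\subsection{Federated Learning}
We consider $N$ clients that train a common model through a server while keeping their data local \cite{mcmahan}. Client $c$ holds a differentiable objective $f_c$, and the task is
\begin{equation}
\min_{x\in\Rbb^d} f(x)=\frac1N\sum_{c=1}^N f_c(x).
\end{equation}
In each of $T$ rounds, $n$ clients take $E$ local steps and the server averages the results. Let $\bar x_{t,s}$ be the average local model after $s$ steps of round $t$. Progress is measured by
\[
G=\frac1{TE}\sum_{t=0}^{T-1}\sum_{s=0}^{E-1}\Ebb\|\nabla f(\bar x_{t,s})\|_1 .
\]
We condition on the initial point $x_0$ and write $D=f(x_0)-f^*$, where $f^*$ is a lower bound on $f$.

\subsection{Sign-Based Optimization for Federated Learning}
Lion \cite{lion} moves along the sign of a mixture of the current gradient and a momentum vector. FedLion \cite{fedlion} runs Lion on the clients and periodically averages both models and momentums. Theorem 1 of \cite{fedlion} asserts that the hyperparameters
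\begin{equation}\label{eq:params}
\gamma=\frac1{\sqrt T},\qquad \beta_1=1-\frac1{\sqrt T},\qquad \beta_2=1-\frac1T
\end{equation}
give, for some positive constants $C_1,C_2,C_3$,
\begin{equation}\label{eq:claim}
G\le\frac1{1-3\alpha}\left(\frac{D}{E\sqrt T}+\frac{C_1\bar L}{\sqrt T}+\frac{C_2\bar\sigma}{\sqrt{nT}}+\frac{C_3\bar LE}{\sqrt T}\right).
\end{equation}
Here $\bar L$, $\bar\sigma$ and $\alpha\le\frac13$ measure smoothness, noise and heterogeneity. The constants must be independent of $T$, since otherwise \eqref{eq:claim} states no rate. The arXiv text of \cite{fedlion} contains no proof, and we know of no earlier proof or refutation.

Other analyses of related methods obtain the exponent $1/4$. This is the case for normalized and signed momentum \cite{cutkosky,sun} and for centralized Lion \cite{dong,jiang,yu}. A linear speedup in the number of clients is known for distributed Lion without local steps \cite{jiang} and for federated versions of Muon \cite{zhanggao,takezawa}. These are the closest precedents for our upper bound. The closest precedent for our lower bound is that of Tao et al.\ \cite{tao} for centralized signed momentum.

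We do not prove the theorem of \cite{fedlion} as stated, because it is false (Theorem~\ref{thm:false}). In its place we prove a bound for arbitrary hyperparameters (Theorem~\ref{thm:main}). This bound yields \eqref{eq:claim} after a change to $\beta_2$ and to the batch size (Corollary~\ref{cor:rates}). Neither change suffices without the other (Theorems~\ref{thm:false} and~\ref{thm:lower}). No proof below relies on a cited result.

\section{Federated Optimization with Lion}

\subsection{Periodic Averaging of Models and Momentums}
Algorithm~\ref{alg} restates FedLion. Rounds are numbered from zero, and the participants of each round are relabeled $1,\dots,n$.

\begin{algorithm}[ht]
\caption{FedLion \cite{fedlion}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Learning rate $\gamma>0$, coefficients $\beta_1,\beta_2\in[0,1)$, model $x_0$, momentum $m_0=0$.
\FOR{$t=0$ to $T-1$}
\STATE Sample $n$ clients uniformly. Each sets $x^i_{t,0}=x_t$ and $m^i_{t,0}=m_t$.
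\FOR{each participant $i$ and $s=1$ to $E$}
\STATE Compute a minibatch gradient $g^i_{t,s}$ of the local objective at $x^i_{t,s-1}$.
\STATE $v^i_{t,s}=\beta_1m^i_{t,s-1}+(1-\beta_1)g^i_{t,s}$
\STATE $x^i_{t,s}=x^i_{t,s-1}-\gamma\Sign(v^i_{t,s})$
\STATE $m^i_{t,s}=\beta_2m^i_{t,s-1}+(1-\beta_2)g^i_{t,s}$
\ENDFOR
\STATE $x_{t+1}=\frac1n\sum_i x^i_{t,E}$ and $m_{t+1}=\frac1n\sum_i m^i_{t,E}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every step moves each coordinate by at most $\gamma$, so
\begin{equation}\label{eq:move}
\|x_{t+1}-x_t\|_\infty\le\gamma E,\qquad \|\bar x_{t,s}-x_t\|_\infty\le\gamma s .
\end{equation}
In \cite{fedlion}, $\bar x_{t,s}$ is an average over all $N$ clients, although only $n$ are active. One may run the idle clients virtually, leave them at $x_t$, or omit them. We use no property of $\bar x_{t,s}$ beyond \eqref{eq:move}, so all three conventions are covered.

\subsection{Convergence Analysis}
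We write $v(j)$ for coordinate $j$ of a vector $v$.

\begin{assumption}\label{asp}\leavevmode
\begin{enumerate}
\item[A.1] Given the past, a minibatch gradient of client $c$ at $x$ has mean $\nabla f_c(x)$, and its coordinate $j$ has variance at most $\sigma_j^2$. Put $\bar\sigma=\sum_j\sigma_j$.
\item[A.2] $\|\nabla f(y)-\nabla f(x)\|_1\le\bar L\|y-x\|_\infty$ for all $x,y$.
\item[A.3] $f(x)\ge f^*$ for all $x$.
\item[A.4] For some $\alpha\in[0,\frac12)$, $\|\nabla f_c(x)-\nabla f(x)\|_1\le\alpha\|\nabla f(x)\|_1$ for all $c,x$.
\end{enumerate}
\end{assumption}

Conditions A.1, A.3 and A.4 are those of \cite{fedlion}, with a larger range of $\alpha$. The smoothness condition is printed there as $|\nabla f(y)(j)-\nabla f(x)(j)|\le L_j$, with $\bar L=\sum_jL_j$. A distance factor is evidently missing. Restoring either $|y(j)-x(j)|$ or $\|y-x\|_\infty$ gives a condition that implies A.2, which is the form our upper bounds use. Our counterexamples satisfy both the printed and the restored conditions.

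\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold, and let $\gamma>0$ and $\beta_1,\beta_2\in[0,1)$. Put $K=TE$, $a=1-\beta_1$, $b=1-\beta_2$ and
\[
\rho=\sqrt{a^2+Eb^2+\frac bn},\qquad
\nu=\min\left\{1,\ \frac1K+\rho\Big(1+\frac2{b\sqrt K}\Big)\right\}.
\]
Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
G\le\frac1{1-2\alpha}\left(\frac D{\gamma TE}+\frac{3\gamma\bar L}{1-\beta_2}+2\nu\bar\sigma+7\gamma\bar LE\right).
\end{equation}
\end{theorem}

The sign is unchanged by positive scaling, so each client follows the sign of a convex combination of past gradients. We compare this combination directly with the gradient at the server model. No recursion for the momentum error or for the disagreement between clients is needed. The split of the error into lag and martingale noise follows \cite{bernstein,cutkosky}, and division by the total weight is the bias correction of Adam \cite{adam}.

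\begin{proof}
\emph{Step 1: the weights.} Fix $t,i,s$, and put $v=v^i_{t,s}$ and $k=tE+s$. Unroll lines 5, 7 and 9 of Algorithm~\ref{alg}. The current gradient enters $v$ with weight $a$. For $1\le r<k$, the gradients computed $r$ steps earlier enter with total weight $\beta_1b\beta_2^{r-1}$. This weight lies on the client's own gradient if $r<s$, and is split equally among $n$ gradients if $r\ge s$. The weights sum to $W_k=1-\beta_1\beta_2^{k-1}>0$. Hence
\[
v/W_k=\sum_u w_ug_u
\]
is a convex combination of minibatch gradients $g_u$ with deterministic weights $w_u$. Let $r_u$ be the age of $g_u$ in steps. We have
\[
\sum_{r=1}^{k-1}rb\beta_2^{r-1}=\sum_{r=0}^{k-2}\big(\beta_2^r-\beta_2^{k-1}\big)\le\frac{1-\beta_2^{k-1}}b\le\frac{W_k}b
\qquad\text{and}\qquad \sum_{r\ge1}\big(b\beta_2^{r-1}\big)^2\le b .
\]
Therefore
\begin{equation}\label{eq:weights}
\sum_uw_ur_u\le\frac1b,\qquad \Big(\sum_uw_u^2\Big)^{1/2}\le\nu_k:=\min\Big\{1,\frac\rho{W_k}\Big\},
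\end{equation}
where the three terms of $\rho^2$ come from the ages $r=0$, $0<r<s$ and $r\ge s$.

\emph{Step 2: the error.} Suppose $g_u$ was computed at the point $z_u$ in round $t'\le t$. Then $(t-t')E\le r_u+E$, so
\[
\|z_u-x_t\|_\infty\le\gamma E+\gamma E(t-t')\le\gamma(r_u+2E).
\]
Write $g_u=\mu_u+\xi_u$, where $\mu_u$ is the exact local gradient at $z_u$. By A.4, A.2 and $1+\alpha\le\frac32$,
\begin{align*}
\|\mu_u-\nabla f(x_t)\|_1&\le\alpha\|\nabla f(z_u)\|_1+\|\nabla f(z_u)-\nabla f(x_t)\|_1\\
&\le\alpha\|\nabla f(x_t)\|_1+\tfrac32\gamma\bar L(r_u+2E).
\end{align*}
By A.1, the $\xi_u$ are martingale differences when listed in order of computation. They are thus orthogonal in each coordinate, and $\Ebb|\sum_uw_u\xi_u(j)|\le\nu_k\sigma_j$. Together with \eqref{eq:weights}, this gives
\begin{equation}\label{eq:error}
\Ebb\|v/W_k-\nabla f(x_t)\|_1\le\alpha\,\Ebb\|\nabla f(x_t)\|_1+\tfrac32\gamma\bar L\big(b^{-1}+2E\big)+\nu_k\bar\sigma .
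\end{equation}

\emph{Step 3: descent.} All vectors $p,q$ satisfy
\[
\langle p,\Sign(q)\rangle\ge\|q\|_1-\|q-p\|_1\ge\|p\|_1-2\|q-p\|_1 .
\]
Take $p=\nabla f(x_t)$ and $q=v/W_k$. By \eqref{eq:error},
\[
\Ebb\langle\nabla f(x_t),\Sign(v^i_{t,s})\rangle\ge(1-2\alpha)\Ebb\|\nabla f(x_t)\|_1-3\gamma\bar L\big(b^{-1}+2E\big)-2\nu_k\bar\sigma .
\]
Integrating A.2 along the segment from $x_t$ to $x_{t+1}$ gives
\[
f(x_{t+1})\le f(x_t)-\frac\gamma n\sum_{i,s}\langle\nabla f(x_t),\Sign(v^i_{t,s})\rangle+\frac{\bar L\gamma^2E^2}2 .
\]
Take expectations, sum over $t$, use A.3 and divide by $\gamma K$:
\[
\frac{1-2\alpha}T\sum_{t<T}\Ebb\|\nabla f(x_t)\|_1\le\frac D{\gamma K}+\frac{3\gamma\bar L}b+\frac{2\bar\sigma}K\sum_{k=1}^K\nu_k+\frac{13}2\gamma\bar LE .
\]
By \eqref{eq:move} and A.2, $G$ exceeds $\frac1T\sum_{t<T}\Ebb\|\nabla f(x_t)\|_1$ by at most $\gamma\bar LE/2$.

It remains to check that $\frac1K\sum_k\nu_k\le\nu$. Every $\nu_k$ is at most $1$. For $r\ge1$, the inequality $\beta_2^r\le1/(1+br)$ gives $\nu_{r+1}\le\rho/(1-\beta_2^r)\le\rho\,(1+\frac1{br})$. Now use $\sum_{r<K}1/r\le2\sqrt K$.
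\end{proof}

The second term of \eqref{eq:main} is the cost of using old gradients. Under \eqref{eq:params} it equals $3\bar L\sqrt T$, whereas \eqref{eq:claim} has $C_1\bar L/\sqrt T$. A shorter memory makes it small.

\begin{corollary}\label{cor:rates}
Let Assumption~\ref{asp} hold, and keep $\beta_1=1-1/\sqrt T$.
\begin{enumerate}
\item[(i)] Keep $\gamma=1/\sqrt T$ and fix $\beta_2\in[0,1)$. If $\bar\sigma>0$, replace each gradient by the mean of $nT$ independent minibatch gradients. Then \eqref{eq:claim} holds with $C_1=3/(1-\beta_2)$, $C_2=2$, $C_3=7$, and with $1-3\alpha$ improved to $1-2\alpha$.
\item[(ii)] Leave the batch unchanged and let $T\ge n^3E$. With $\gamma=n^{1/4}(TE)^{-3/4}$ and $\beta_2=1-\sqrt{n/(TE)}$,
\[
G\le\frac{D+10\bar L+13\bar\sigma}{(1-2\alpha)\,(nTE)^{1/4}} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply \eqref{eq:main} with $\nu\le1$ and with $\bar\sigma/\sqrt{nT}$ in place of $\bar\sigma$.

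(ii) Put $\theta=(nK)^{-1/4}$. Then $1/(\gamma K)=\gamma/b=\theta$, $b/n=\theta^2$ and $b\sqrt K\ge1$. The condition on $T$ gives $bE\le1/n$, $a\le\theta$ and $1/K\le\theta$. Hence $\gamma E\le\theta$, $\rho\le\sqrt3\,\theta$ and $2\nu\le2(1+3\sqrt3)\theta\le13\theta$.
\end{proof}

Part (ii) shows that the weaker conclusion $G^2=\Oc(T^{-1/2})$, which \cite{fedlion} uses in its comparison with FedAvg, holds after retuning. It also exhibits a linear speedup in $n$ and $E$.

\section{Counterexamples}

\subsection{Settings}
In both examples $d=1$ and every client has the objective $f$. Thus A.4 holds with $\alpha=0$, for any $n$ and $N$. The derivative $f'$ is both bounded and Lipschitz, so the conclusions do not depend on how the smoothness condition of \cite{fedlion} is read.

\subsection{Failure of the prescribed hyperparameters}
The first objective has one large drop followed by small ripples. The momentum gained on the drop carries the iterates across the ripples at full speed. This behavior is in the spirit of the Hamiltonian description of Lion in \cite{lyapunov}.

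\begin{theorem}\label{thm:false}
Let
\[
\phi(y)=\tfrac1{100}\sin y-\arctan y,\qquad f(x)=E^2\phi(x/E).
\]
Run Algorithm~\ref{alg} with exact gradients and the hyperparameters \eqref{eq:params}, from any $x_0\in[-E,0]$. Let $T\to\infty$ with $E$ fixed, or more generally with $E=o(\sqrt T)$. Then
\[
\liminf_{T\to\infty}G\ge\frac1{50\pi}.
\]
\end{theorem}

Since $|\phi|\le2$ and $|\phi''|\le2$, Assumption~\ref{asp} holds with $\bar L=2$, $\bar\sigma=\alpha=0$ and $D\le4E^2$. The right side of \eqref{eq:claim} is therefore $\Oc(E/\sqrt T)$ and tends to zero. So Theorem 1 of \cite{fedlion} is false.

For fixed $E$ the problem does not depend on $T$, and the printed smoothness condition also holds, with $L_1=2E$. Hence \eqref{eq:claim} fails under either reading of that condition, even if $C_1,C_2,C_3$ may depend on $f$, $x_0$, $n$, $N$ and $E$.

\begin{proof}
All participants perform the same computation, so averaging has no effect and the run is a single sequence of $TE$ Lion steps. Let $T\ge4$, $\eta=\gamma/E\le\frac12$ and $y_k=x_0/E+k\eta$. Note that
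\[
\phi'(y)=\frac{\cos y}{100}-\frac1{1+y^2}.
\]

We show by induction that each of the first $T$ steps equals $+\gamma$. Suppose this holds for the first $k$ steps, where $0\le k<T$. The positions so far are $Ey_0,\dots,Ey_k$. Since $1-\beta_1=\gamma$ and $1-\beta_2=\gamma^2$, the next argument $v$ of the sign satisfies
\[
\frac vE=\gamma\phi'(y_k)+\beta_1\gamma^2S,\qquad S=\sum_{l=0}^{k-1}\beta_2^{k-1-l}\phi'(y_l).
\]
We must show that $v<0$. If $y_k\le1$, then $y_0,\dots,y_k$ lie in $[-1,1]$, where $\phi'<0$, and we are done.

Now let $y_k>1$, so that $k>1/\eta$. The indices $0\le l\le\lfloor1/\eta\rfloor$ all occur in $S$, and they satisfy $|y_l|\le1$. Every weight in $S$ is at least $(1-1/T)^T\ge\frac14$. The terms $-1/(1+y_l^2)$ therefore contribute at most $-1/(8\eta)$ to $S$. For the cosine terms, summing a geometric series gives
\[
\Big|\sum_{l=0}^{k-1}\beta_2^{k-1-l}\cos y_l\Big|
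\le\frac{|e^{\mathrm ik\eta}-\beta_2^k|}{|e^{\mathrm i\eta}-\beta_2|}\le\frac2{\sin\eta}\le\frac3\eta .
\]
Thus $S\le(0.03-0.125)/\eta\le-0.09/\gamma$. Since $\beta_1\ge\frac12$ and $\phi'\le0.01$, we obtain $v/E\le(0.01-0.045)\gamma<0$. This completes the induction.

For $k=tE+s<T$ with $0\le s<E$, \eqref{eq:move} gives $|\bar x_{t,s}-Ey_k|\le2\gamma E$. Keep only these $T$ terms of $G$. Using $f'(Ey)=E\phi'(y)$ and $|f''|\le2$, we get
\[
G\ge\frac1T\sum_{k=0}^{T-1}|\phi'(y_k)|-4\gamma .
\]
The average on the right is within $2\eta$ of the mean of $|\phi'|$ over $[y_0,y_0+T\eta]$. This interval has length $\sqrt T/E\to\infty$, and $1/(1+y^2)$ is integrable on $\Rbb$. The mean therefore tends to that of $|\cos y|/100$, which is $1/(50\pi)$.
\end{proof}

\subsection{Tightness for a fixed batch size}
In the presence of noise, retuning alone cannot restore \eqref{eq:claim}.

\begin{theorem}\label{thm:lower}
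For all $n,E$ and $T\ge\max\{nE,324\}$, there is a convex one-dimensional problem satisfying Assumption~\ref{asp} with $D\le1$, $\bar L=\bar\sigma=1$ and $\alpha=0$, on which
\[
G\ge\frac1{96}\,(nTE)^{-1/4}\qquad\text{for all }\gamma>0\text{ and }\beta_1,\beta_2\in[0,1).
\]
\end{theorem}

So the worst-case dependence on $n,T,E$ in Corollary~\ref{cor:rates}(ii) is the best possible for FedLion. In particular, no tuning gives \eqref{eq:claim} with constants that are uniform over these problems.

The centralized lower bound in \cite{tao} concerns the smallest gradient along the path, which is a stronger conclusion. It uses $d\ge3$ and a problem chosen after the hyperparameters. Like that work, we handle small learning rates with a long ramp. Oracles that are informative only with small probability appear in \cite{arjevani}, and rare large gradients are used against sign methods in \cite{karimireddy}.

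\begin{proof}
Put $\varepsilon=\frac1{12}(nTE)^{-1/4}$ and $p=4\varepsilon^2$. Define $f$ by $f(0)=0$ and $f'(x)=\max\{-\varepsilon,\min\{\varepsilon,x\}\}$. Take $f^*=0$ and $x_0=1/\varepsilon$, so that $D\le1$ and $\bar L=1$. Each query draws an independent $Z\sim\mathrm{Bernoulli}(p)$ and returns
\[
g(x)=\varepsilon+\big(f'(x)-\varepsilon\big)Z/p .
\]
This is unbiased, with variance at most $4\varepsilon^2/p=1$.

If $\gamma TE\le1/(2\varepsilon)$, then \eqref{eq:move} gives $\bar x_{t,s}\ge1/(2\varepsilon)\ge\varepsilon$ throughout, so $G=\varepsilon$. Assume from now on that $\gamma TE>1/(2\varepsilon)$.

Put $q=\sqrt{T/(nE)}\ge1$ and $R=\lfloor18q\rfloor$, so that $17q\le R\le T$. Form $\lfloor T/R\rfloor\ge T/(2R)$ disjoint blocks of $R$ consecutive rounds. Call a block \emph{quiet} if all $nER$ queries of its participants have $Z=0$. Since $pnER=R/(36q)\le\frac12$, each block is quiet with probability at least $\frac12$.

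In a quiet block every gradient equals $\varepsilon$, so the participants move together. Consecutive arguments of the sign satisfy $v^+=\beta_2v+(1-\beta_2)\varepsilon$. Once $v\ge0$, all later arguments in the block are positive. The path thus consists of steps $+\gamma$, at most one step with $v=0$, and then steps $-\gamma$. The server models $x_t$ of the block therefore form at most two arithmetic progressions, with differences $\pm\gamma E$. The number of its rounds with $|x_t|\le\varepsilon+\gamma E$ is at most
\[
2\Big(\frac{2(\varepsilon+\gamma E)}{\gamma E}+1\Big)=\frac{4\varepsilon}{\gamma E}+6\le8\varepsilon^2T+6=\frac q{18}+6\le\frac R2 .
\]
In each of its other rounds, \eqref{eq:move} gives $|f'(\bar x_{t,s})|=\varepsilon$ for all $s$. Over all blocks, the expected number of such rounds is at least $\frac T{2R}\cdot\frac12\cdot\frac R2=\frac T8$. Hence $G\ge\varepsilon/8$.
\end{proof}

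\section{Conclusion}
The convergence theorem stated for FedLion fails even without noise or heterogeneity, because $\beta_2=1-1/T$ retains old gradients for too long. Viewing the argument of the sign as a convex combination of past gradients gives a short proof of a corrected bound. That bound recovers the asserted inequality for fixed $\beta_2$ with exact gradients or growing batches, and it gives the tight rate $(nTE)^{-1/4}$ for a fixed batch. The experiments in \cite{fedlion} use $\beta_2=0.99$, and our results do not call them into question.

\end{document}
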